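\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\zz}{^{\top}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\range}{range}

\title{A Sharp Must-Link Threshold and Polynomial Iteration Bounds for Graph-Partitioning Based Semi-supervised Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Liu, Ng, and Zhang proposed a continuous model for semi-supervised clustering that needs only an overestimate $d$ of the cluster number. It has a cut parameter $\beta$ and a must-link weight $p$. They proved that block coordinate descent terminates finitely at a blockwise minimizer, which meets the must-link constraints if $p>2/\beta$. We strengthen both parts of this result. First, every global minimizer meets the constraints if $p>\min\{1/\beta,\kappa R\}$, where $\kappa$ is an explicit average-degree parameter and $R$ is the largest effective resistance of an edge in the must-link graph. This threshold is sharp, and it stays bounded as $\beta\to0$ if there are at least $d$ must-link components. Second, under the same condition, a safeguarded descent algorithm reaches an exact local minimizer that meets all the constraints. Its iteration count is polynomial in the size of the graph and the ratio of its edge weights, uniformly in $\beta$ and $p$. In contrast, the original algorithm can take $2^{d/3+1}-3$ iterations even when all edge weights lie in $[1/2,2]$.
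\end{abstract}

\section{Introduction}

Semi-supervised clustering groups data points using both their similarities and some prior knowledge. A common form of such knowledge is the must-link constraint, which requires two given points to share a cluster.

Graph-based methods often encode must-link constraints by changing edge weights before spectral clustering is applied~\cite{KKM}. This encourages the constraints but does not enforce them. Exact reformulations are known for some other objectives, such as the normalized cut~\cite{RH} and correlation clustering~\cite{CX}. A separate line of work modifies the graph until its Laplacian has a prescribed rank, and reads off the clusters as connected components~\cite{NWJH}.

Liu, Liu, Ng, and Zhang~\cite{LLNZ} introduced a model, called COSSC, that removes edges in order to decrease the sum of the $d$ smallest Laplacian eigenvalues. Removing an edge costs $2\beta$ times its weight, and $p$ times more if it is a must-link. They proved that a block coordinate descent (BCD) algorithm stops after finitely many iterations at a blockwise minimizer~\cite[Theorem 3.2]{LLNZ}, and that such a point retains every must-link if $\beta p>2$~\cite[Theorem 2.5]{LLNZ}. To our knowledge, these are the best guarantees available for the model. They leave two gaps. For the recommended value $\beta=(d-1)/n$, the condition reads $p>2n/(d-1)$, although the experiments in~\cite{LLNZ} succeed with $p=10$. Also, the proof of exact termination bounds the number of iterations only by the number of edge subsets.

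In this paper, we address both gaps. We determine the exact worst-case threshold for $p$ in terms of $\beta$, an average degree, and the effective resistances of the must-link graph (Theorems~\ref{thm:main} and~\ref{thm:sharp}). For unweighted graphs of bounded average degree with few must-links, it lowers the weight required at $\beta=(d-1)/n$ from order $n/d$ to a constant. The proof shows that restoring a must-link costs only a fraction of a dimension of the spectral embedding, and that one dimension can be recovered for about the cost of detaching an average vertex.

We then give an algorithm that works in the whole new parameter range and reaches an exact local minimizer, with an explicit polynomial iteration bound (Theorem~\ref{thm:alg}). A change of algorithm is necessary. BCD can violate must-links in the new range, and it can take exponentially many iterations on graphs with bounded weight ratio (Theorem~\ref{thm:exp}). Exponential lower bounds are known for $k$-means~\cite{Vattani} and for symmetric threshold networks~\cite{GM}, and our construction adapts the doubling idea used for the latter.

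\subsection{Notations}
The similarity matrix $A\in\R^{n\times n}$ is symmetric and nonnegative, with zero diagonal. Its graph has vertices $1,\dots,n$ and edge set $\E=\{\{i,j\}\mid A_{ij}>0\}$. We write $\one$ for the all-ones vector, $\one_C$ for the indicator vector of a set $C$, and $\one_i$ for the $i$th coordinate vector. The Laplacian is $\LL(A)=\Diag(A\one)-A$. For $e=\{i,j\}$, let $a_e=A_{ij}$ and $b_e=\one_i-\one_j$, with either orientation.

The set of must-link edges is $\J\subset\E$. The other edges are called \emph{ordinary}. We put $p_e=p$ for $e\in\J$ and $p_e=1$ otherwise. Eigenvalues are ordered as $\lambda_1\le\dots\le\lambda_n$. The symbols $\circ$, $\dagger$, and $\|\cdot\|$ denote the Hadamard product, the pseudoinverse, and the Euclidean or spectral norm. Throughout, $2\le d<n$, $\beta>0$, and $p\ge1$.

\subsection{Organization}
Section~\ref{sec:model} recalls the model and establishes the threshold. Section~\ref{sec:alg} presents the algorithm and its convergence analysis. Section~\ref{sec:comp} compares it with BCD, and Section~\ref{sec:conc} concludes. The appendices contain the extremal constructions.

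\section{A sharp threshold for the must-link constraints}\label{sec:model}

In this section, we express the model edge by edge, define the threshold, and prove that it is sufficient and sharp.

\subsection{Model formulation and graph parameters}
Let $\ZZ$ be the set of symmetric matrices in $[0,1]^{n\times n}$ supported on $\E$, and write $z_e$ for the entry of $Z$ on edge $e$. The model of~\cite{LLNZ} is
\begin{equation}\label{CP}\tag{CP}
\begin{split}
\min_{Z,H}\;\;& f(Z,H):=\tr\big(H\zz\LL(A\circ Z)H\big)-2\beta\sum_{e\in\E}p_ea_ez_e\\
\text{s.t.}\;\;& Z\in\ZZ,\quad H\zz H=I_d,\quad H\in\R^{n\times d}.
\end{split}
\end{equation}
The clusters are the connected components of the graph of $A\circ Z$. All must-link constraints hold when $Z$ belongs to
\[
\ZZ_\J:=\{Z\in\ZZ\mid z_e=1\text{ for all }e\in\J\}.
\]

Put $L_Z=\LL(A\circ Z)=\sum_ea_ez_eb_eb_e\zz$. For a matrix $U$ with any number of orthonormal columns, define $\delta_e(U)=\|U\zz b_e\|^2\in[0,2]$ and
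\[
F(Z,U):=\tr(U\zz L_ZU)+2\beta\sum_{e\in\E}p_ea_e(1-z_e).
\]
On the feasible set of~\eqref{CP}, $F$ and $f$ differ by a constant. The function $F$ is affine in $Z$, with
\begin{equation}\label{eq:slope}
\partial F(Z,U)/\partial z_e=a_e\big(\delta_e(U)-2\beta p_e\big).
\end{equation}
For $0\le k\le d$, let
\[
\Phi_k(Z):=\min_{U\zz U=I_k}F(Z,U)=\sum_{i=1}^k\lambda_i(L_Z)+2\beta\sum_{e\in\E}p_ea_e(1-z_e),
\qquad V_k:=\min_{Z\in\ZZ_\J}\Phi_k(Z),
\]
where the equality is Ky Fan's principle. We abbreviate $\Phi=\Phi_d$. Since $F$ is affine in $Z$, the minima of $\Phi_k$ over $\ZZ$ and over $\ZZ_\J$ are attained at binary matrices. Taking $Z=\sign(A)$ gives $V_0=V_1=0$.

Let $C_1,\dots,C_N$ be the connected components of the graph $(\{1,\dots,n\},\J)$, singletons included. We call them \emph{classes}. Let $w_l$ be the total weight of the edges leaving $C_l$, all of which are ordinary, and order the classes so that $w_1\le\dots\le w_N$. To \emph{detach} a class means to set $z_e=0$ on all edges leaving it. Define
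\begin{equation}\label{eq:kappa}
\kappa:=\min_{d-1\le r\le N}\frac{w_1+\dots+w_r}{r-d+2}\quad\text{if }N\ge d,
\qquad \kappa:=\infty\quad\text{if }N<d.
\end{equation}
Let $L_\J=\sum_{e\in\J}a_eb_eb_e\zz$. The effective resistance of $e\in\J$ in the must-link graph is $R_e=b_e\zz L_\J^\dagger b_e\in(0,1/a_e]$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:res}
(b_e\zz x)^2\le R_e\,x\zz L_\J x\qquad\text{for all }x\in\R^n.
\end{equation}
Our threshold is
\[
p^*:=\min\{1/\beta,\ \kappa R\},\qquad\text{where } R:=\max_{e\in\J}R_e,
\]
with the convention $p^*=0$ if $\J$ is empty.

\subsection{Model analysis}
We first bound the cost of adding one column to the embedding. Let $2\le k\le d\le N$ and $Z\in\ZZ_\J$, and let $U\in\R^{n\times(k-1)}$ have orthonormal columns. Put
\[
M=U\zz L_ZU,\qquad u_l=\one_{C_l}/\sqrt{|C_l|},\qquad h_l=U\zz u_l .
\]
The vectors $u_l$ are orthonormal, so $\sum_lh_lh_l\zz\preceq I_{k-1}$. In particular, $\|h_l\|<1$ for some $l$. Among such indices, choose one that minimizes
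\begin{equation}\label{eq:score}
2\beta w_l+\frac{h_l\zz Mh_l}{1-\|h_l\|^2},
\end{equation}
and obtain $Z'$ from $Z$ by detaching that class. Obtain $\widehat Z$ from $\sign(A)$ by detaching $C_1,\dots,C_{k-1}$. Let $\mathcal X(Z,U)\in\ZZ_\J$ be whichever of $Z'$ and $\widehat Z$ has the smaller value of $\Phi_k$.

\begin{lemma}\label{lem:price}
In this setting, $\Phi_k(\mathcal X(Z,U))\le F(Z,U)+2\beta\kappa$. Consequently,
\begin{equation}\label{eq:V}
V_d\le V_k+2\beta\kappa(d-k)\qquad\text{for }0\le k\le d.
\end{equation}
\end{lemma}

\begin{proof}
Define $y$ by $\Phi_k(\mathcal X(Z,U))=F(Z,U)+2\beta y$. Since $N\ge k$, the graph of $\widehat Z$ has at least $k$ components. Hence $\Phi_k(\widehat Z)\le2\beta\sum_{l<k}w_l$. As $F(Z,U)\ge\tr M$, we obtain
\begin{equation}\label{eq:trM}
\frac{\tr M}{2\beta}\le\sum_{l<k}w_l-y.
\end{equation}

Let $u$ and $h$ be the vectors of the chosen class. Then $L_{Z'}u=0$ and $L_{Z'}\preceq L_Z$. The matrix $U'=[\,u,\ (U-uh\zz)(I-hh\zz)^{-1/2}\,]$ has $k$ orthonormal columns, and
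\[
\tr\big((U')\zz L_{Z'}U'\big)=\tr\big((I-hh\zz)^{-1}U\zz L_{Z'}U\big)
\le\tr M+\frac{h\zz Mh}{1-\|h\|^2}.
\]
Detaching $C_l$ raises the penalty term by at most $2\beta w_l$. Thus $2\beta y$ is at most the minimum of~\eqref{eq:score}. With $c_l=\max\{y-w_l,0\}$, it follows that
\begin{equation}\label{eq:each}
2\beta(1-\|h_l\|^2)c_l\le h_l\zz Mh_l\qquad\text{for all }l,
\end{equation}
where the case $\|h_l\|=1$ holds because $M\succeq0$.

The sequence $c_l$ is nonnegative and nonincreasing. The numbers $\|h_l\|^2$ lie in $[0,1]$ and sum to at most $k-1$. Therefore $\sum_l\|h_l\|^2c_l\le\sum_{l<k}c_l$. Let $r$ attain the minimum in~\eqref{eq:kappa}. Summing~\eqref{eq:each} and using $\sum_lh_lh_l\zz\preceq I$, we get
\[
\sum_{l=k}^r(y-w_l)\le\sum_{l=k}^Nc_l\le\sum_{l=1}^N(1-\|h_l\|^2)c_l\le\frac{\tr M}{2\beta}.
\]
Together with~\eqref{eq:trM}, this gives $(r-k+2)y\le w_1+\dots+w_r$. Since $k\le d$, we conclude that $y\le\kappa$.

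Minimizing over $(Z,U)$ yields $V_k\le V_{k-1}+2\beta\kappa$ for $2\le k\le d$. Since $V_1=V_0$, inequality~\eqref{eq:V} follows.
\end{proof}

The next theorem shows that the must-link term is an exact penalty whenever $p>p^*$.

\begin{theorem}\label{thm:main}
Let $f_\J$ be the optimal value of~\eqref{CP} under the additional constraint $Z\in\ZZ_\J$.

\textnormal{(a)} Every feasible point $(Z,H)$ of~\eqref{CP} satisfies
\begin{equation}\label{eq:main}
f(Z,H)-f_\J\ \ge\ 2\beta\sum_{e\in\J}a_e(1-z_e)\big(p-\min\{1/\beta,\ \kappa R_e\}\big).
\end{equation}

\textnormal{(b)} If $p>p^*$, then every global minimizer of~\eqref{CP} has $Z\in\ZZ_\J$. The same holds for every feasible point with binary $Z$ whose value is within $\epsilon<2\beta(p-p^*)\min_{e\in\J}a_e$ of the optimum.

\textnormal{(c)} Let $\beta p>1$ and $\epsilon<2(\beta p-1)\min_{e\in\J}a_e$. Then every feasible point with binary $Z$ and $f(Z,H)-\min_{Z''\in\ZZ}f(Z'',H)\le\epsilon$ has $Z\in\ZZ_\J$.
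\end{theorem}

\begin{proof}
By~\eqref{eq:slope} and $\delta_e\le2$, raising $z_e$ to $1$ for an edge $e\in\J$ lowers $f(Z,H)$ by at least $2a_e(1-z_e)(\beta p-1)$. This proves (c), and also (a) when $\kappa=\infty$. For finite $\kappa$, we apply this operation to the must-links with $\kappa R_e>1/\beta$. To prove (a), it then suffices to show that every feasible point satisfies
\begin{equation}\label{eq:goal}
F(Z,H)\ge V_d+2\beta\sum_{e\in\J}a_e(1-z_e)(p-\kappa R_e).
\end{equation}

Obtain $\bar Z\in\ZZ_\J$ from $Z$ by raising all must-link entries to $1$, and let
\[
D=L_{\bar Z}-L_Z=\sum_{e\in\J}a_e(1-z_e)b_eb_e\zz,\qquad
Y=(L_\J^\dagger)^{1/2}D(L_\J^\dagger)^{1/2}.
\]
Since $0\preceq D\preceq L_\J$, we have
\[
0\preceq Y\preceq I,\qquad D=L_\J^{1/2}YL_\J^{1/2},\qquad \tr Y=\sum_{e\in\J}a_e(1-z_e)R_e.
\]
For $s\in(0,1)$, let $Q_s$ be the spectral projector of $Y$ for the eigenvalues larger than $s$. Put $L_s=L_{\bar Z}-L_\J^{1/2}Q_sL_\J^{1/2}$. Then
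\[
\int_0^1Q_s\,ds=Y,\qquad \int_0^1L_s\,ds=L_Z,\qquad L_s\succeq L_{\bar Z}-L_\J\succeq0.
\]

Fix $s$, and let the columns of $U$ be an orthonormal basis of $\{x\in\range H\mid Q_sL_\J^{1/2}x=0\}$. This subspace has dimension $k\ge d-\tr Q_s$. Because $L_s\succeq0$,
\[
\tr(H\zz L_sH)\ge\tr(U\zz L_sU)=\tr(U\zz L_{\bar Z}U).
\]
Adding the penalty of the ordinary edges and using~\eqref{eq:V}, we find
\[
\tr(H\zz L_sH)+2\beta\sum_{e\in\E\setminus\J}a_e(1-z_e)\ \ge\ F(\bar Z,U)\ \ge\ V_k\ \ge\ V_d-2\beta\kappa\tr Q_s.
\]
Integrate over $s$ and add $2\beta p\sum_{e\in\J}a_e(1-z_e)$ to both sides. This gives~\eqref{eq:goal}, and hence (a). Part (b) follows from (a), since $f_\J$ is at least the optimal value of~\eqref{CP}.
\end{proof}

\begin{remark}
Part \textnormal{(c)} contains~\cite[Theorem 2.5]{LLNZ}. It is proved by the argument given there, with the constant retained. The new content is the term $\kappa R_e$. Its proof averages the classical subspace argument for eigenvalue interlacing, after the normalization by the Laplacian used in spectral sparsification~\cite{SS}.
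\end{remark}

\begin{remark}
If $N\ge d$, taking $r=N$ in~\eqref{eq:kappa} gives $\kappa\le\sum_{i,j}A_{ij}/(N-d+2)$. Also $N\ge n-|\J|$. Consider an unweighted graph of average degree $\bar\Delta$, with $|\J|+d=o(n)$. Then $p>(1+o(1))\bar\Delta$ suffices for every $\beta$. If, in addition, the must-links form disjoint cliques of at least $q$ points each, as they do when generated by labels, then $R\le2/q$. In this case $p>(2+o(1))\bar\Delta/q$ suffices, so even $p=1$ works for large $q$.
\end{remark}

The threshold cannot be lowered, and the effective resistance is the correct parameter for every connected must-link graph. The proof is given in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
\textnormal{(a)} Let $d\ge3$, let $\beta,\kappa_0,R_0>0$, and suppose that $1\le p\le\min\{1/\beta,\kappa_0R_0\}$. There is an instance with $\kappa=\kappa_0$ and $R=R_0$ in which some global minimizer puts a must-link pair in different clusters.

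\textnormal{(b)} Let $d=2$. Fix any connected weighted graph with at least one edge, and let $R$ be the largest effective resistance of its edges. Suppose that $1\le p<\kappa_0R$. There are arbitrarily large connected instances, with $\kappa=\kappa_0$ and $\beta=\Theta(1/n)$, whose must-link edges form this graph and in which no global minimizer has $Z\in\ZZ_\J$.
\end{theorem}

\section{A safeguarded descent algorithm for solving~\eqref{CP}}\label{sec:alg}

In this section, we compute a local minimizer that meets the must-link constraints for any $p>p^*$. We assume that some edge is ordinary. We also assume $\beta<1$, since otherwise $Z=\sign(A)$ is optimal by~\eqref{eq:slope}. Eigendecompositions are taken to be exact, as in the case $\epsilon=0$ of~\cite{LLNZ}.

\subsection{Algorithm framework}
Call $H$ \emph{optimal for $Z$} if $H\zz H=I_d$ and $F(Z,H)=\Phi(Z)$. The BCD algorithm~\cite[Algorithm 1]{LLNZ} alternates between choosing such an $H$ and applying the following update to all edges simultaneously:
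\begin{equation}\label{eq:bcd}
z_e\leftarrow\begin{cases}0,&\text{if }\delta_e(H)>2\beta p_e,\\ z_e,&\text{if }\delta_e(H)=2\beta p_e,\\ 1,&\text{if }\delta_e(H)<2\beta p_e.\end{cases}
\end{equation}
With tolerance $\epsilon=0$, it stops when $Z$ does not change. The result is a \emph{blockwise minimizer}: each of $Z$ and $H$ minimizes $f$ when the other is fixed.

\begin{definition}
Let $Z\in\ZZ$ be binary. An edge $e$ is \emph{unstable} at $Z$ if $(2z_e-1)(\delta_e(H)-2\beta p_e)\ge0$ for some $H$ that is optimal for $Z$. We denote by $Z^e$ the matrix obtained by replacing $z_e$ with $1-z_e$.
\end{definition}

One eigendecomposition identifies all unstable edges. Let $P^-$ be the spectral projector of $L_Z$ for the eigenvalues less than $\lambda_{d+1}(L_Z)$, and $P^+$ the one for the eigenvalues at most $\lambda_d(L_Z)$. A feasible $H$ is optimal exactly when $P^-\preceq HH\zz\preceq P^+$. Hence the smallest and largest values of $\delta_e(H)$ over optimal $H$ are $b_e\zz P^-b_e$ and $b_e\zz P^+b_e$.

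Algorithm~\ref{alg} adds two safeguards to BCD. It compares the simultaneous update with a single flip, evaluated after $H$ is reoptimized. This is analogous to Hartigan's method for $k$-means~\cite{TV}. It also responds to an unstable must-link by applying Lemma~\ref{lem:price} instead of removing the edge.

\begin{algorithm}[htbp]
\caption{A safeguarded descent algorithm for~\eqref{CP}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a binary $Z^{(0)}\in\ZZ_\J$. Set $Z:=Z^{(0)}$.
\Loop
\State Let $H$ consist of orthonormal eigenvectors of $L_Z$ for $\lambda_1,\dots,\lambda_d$, in this order.
\If{some ordinary edge $e$ is unstable at $Z$}
\State Obtain $\widetilde Z$ by applying~\eqref{eq:bcd} to the ordinary edges.
\State Replace $Z$ by whichever of $\widetilde Z$ and $Z^e$ has smaller $\Phi$. \Comment{descent step}
\ElsIf{$\beta p<1$ and some must-link is unstable at $Z$}
\State Replace $Z$ by $\mathcal X(Z,U)$, with $U$ the first $d-1$ columns of $H$. \Comment{exchange step}
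\Else
\State \textbf{Output} $(Z,H)$ and stop.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis of Algorithm~\ref{alg}}
Let $\Lambda=\lambda_n(\LL(A))$. Let $a_{\min}$ and $W$ be the smallest weight and the total weight of the ordinary edges. The following lemma shows that a single flip gives a definite decrease even when the slope~\eqref{eq:slope} vanishes. No spectral gap is assumed.

\begin{lemma}\label{lem:flip}
If an ordinary edge $e$ is unstable at $Z$, then $\Phi(Z)-\Phi(Z^e)\ge4\beta(1-\beta)a_e^2/\Lambda$.
\end{lemma}

\begin{proof}
Let $H$ witness the instability, and put $P=HH\zz$ and $\delta=\delta_e(H)$. By~\eqref{eq:slope},
\[
\Phi(Z)-F(Z^e,H)=a_e|\delta-2\beta|.
\]
We claim that
\begin{equation}\label{eq:rot}
F(Z^e,H)-\Phi(Z^e)\ge a_e^2\,\delta(2-\delta)/\Lambda.
\end{equation}
This is clear for $\delta\in\{0,2\}$. Otherwise, consider the orthonormal vectors $u=Pb_e/\sqrt\delta$ and $v=(I-P)b_e/\sqrt{2-\delta}$, and let $S=[u,v]\zz L_{Z^e}[u,v]$. The range of $H$ is invariant under $L_Z$, so $u\zz L_Zv=0$. Since $L_{Z^e}=L_Z\pm a_eb_eb_e\zz$, it follows that $S_{12}^2=a_e^2\delta(2-\delta)$.

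Let $\mu=\lambda_1(S)$. We have $(S_{11}-\mu)(S_{22}-\mu)=S_{12}^2$. Moreover, $0\le S_{22}-\mu\le\Lambda$, because $0\preceq L_{Z^e}\preceq\LL(A)$. Hence $S_{11}-\mu\ge S_{12}^2/\Lambda$. Take an orthonormal basis of $\range H$ that contains $u$, and replace $u$ by the unit vector in $\operatorname{span}\{u,v\}$ with Rayleigh quotient $\mu$. The vectors remain orthonormal, and $F(Z^e,\cdot)$ decreases by $S_{11}-\mu$. This proves~\eqref{eq:rot}.

Finally, $\Lambda\ge2a_e$, and the function $t\mapsto t(2-t)$ is $2$-Lipschitz on $[0,2]$. Therefore
\[
\Phi(Z)-\Phi(Z^e)\ge\frac{a_e^2}{\Lambda}\big(2|\delta-2\beta|+\delta(2-\delta)\big)\ge\frac{a_e^2}{\Lambda}\,2\beta(2-2\beta).\qedhere
\]
\end{proof}

Let $Z_\J$ be the binary matrix that retains only the must-links.

\begin{theorem}\label{thm:alg}
Suppose that $p>p^*$, and put
\[
T:=\frac{\Lambda\,(\Phi(Z^{(0)})-V_d)}{4\beta(1-\beta)\,a_{\min}^2}.
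\]

\textnormal{(a)} All iterates of Algorithm~\ref{alg} lie in $\ZZ_\J$, and every step strictly decreases $\Phi$.

\textnormal{(b)} The algorithm stops after at most $T$ steps if $\beta p\ge1$, and after fewer than $d(T+1)$ steps otherwise.

\textnormal{(c)} If $\Phi(Z^{(0)})\le\min\{\Phi(\sign(A)),\Phi(Z_\J)\}$, then $T\le\Lambda W/a_{\min}^2$.

\textnormal{(d)} The output is a blockwise minimizer and a local minimizer of~\eqref{CP}. If the graph of $A$ has at most $d$ components, then the output has at most $d$ clusters.
\end{theorem}

\begin{proof}
(a) No step removes a must-link, and descent steps decrease $\Phi$ by Lemma~\ref{lem:flip}. Consider an exchange step. Here $p<1/\beta$, so $p>p^*$ means $p>\kappa R$. In particular, $N\ge d$. There are an edge $e\in\J$ and an optimal $H'$ with $\delta_e(H')\ge2\beta p$. Let $u$ be the normalized projection of $b_e$ onto $\range H'$. By~\eqref{eq:res} and $L_\J\preceq L_Z$,
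\[
2\beta p\le\delta_e(H')=(b_e\zz u)^2\le R\,u\zz L_Zu\le R\,\lambda_d(L_Z).
\]
Thus $\lambda_d(L_Z)>2\beta\kappa$, and Lemma~\ref{lem:price} gives
\[
\Phi(\mathcal X(Z,U))\le F(Z,U)+2\beta\kappa=\Phi(Z)-\lambda_d(L_Z)+2\beta\kappa<\Phi(Z).
\]

(b) By (a) and Lemma~\ref{lem:flip}, there are at most $T$ descent steps. An exchange step requires $\lambda_d(L_Z)>0$. Since $N\ge d$, at most $d-2$ classes are detached before such a step. The step either detaches one more class, because $Z$ must change, or moves to $\widehat Z$, where at least $d-1$ classes are detached. Hence at most $d-1$ exchange steps occur consecutively. The total number of steps is at most $T+(d-1)(T+1)$.

(c) Let $(Z,H)$ attain $V_d$. By~\eqref{eq:slope}, lowering all ordinary entries to $0$ increases $F$ by at most $2\beta W$. Raising them all to $1$ increases $F$ by at most $2(1-\beta)W$. Therefore
\[
\Phi(Z^{(0)})-V_d\le2\min\{\beta,1-\beta\}W\le4\beta(1-\beta)W.
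\]

(d) Let $(Z^*,H^*)$ be the output. For each edge that is not unstable, the strict inequality $(2z_e^*-1)(\delta_e(H)-2\beta p_e)<0$ holds at $H^*$, and hence for all feasible $H$ near $H^*$. Any remaining edge is a must-link with $\beta p\ge1$. For such an edge, $z_e^*=1$ and the slope~\eqref{eq:slope} is nonpositive for every $H$. Consequently,
\[
f(Z,H)\ge f(Z^*,H)\ge f(Z^*,H^*)
\]
for all $Z\in\ZZ$ and all feasible $H$ near $H^*$. As $H^*$ is optimal for $Z^*$, the first assertion follows.

Suppose that the output has more than $d$ clusters. Then $\lambda_{d+1}(L_{Z^*})=0$, so $P^-=0$ and every removed edge is unstable. Removed edges are ordinary, so the stopping rule forces $Z^*=\sign(A)$. Thus the graph of $A$ has more than $d$ components.
\end{proof}

\begin{remark}
Any starting point can be made to satisfy the hypothesis of \textnormal{(c)} by two comparisons. For an unweighted graph, $\Lambda\le n$, and so $T\le n|\E|$ for all $\beta$ and $p$. For the starting point $Z^{(0)}=\sign(A)$ used in~\cite{LLNZ}, we have $\Phi(Z^{(0)})\le(d-1)\Lambda$. With $\beta=(d-1)/n\le1/2$, this gives $T\le n\Lambda^2/(2a_{\min}^2)$, which is linear in $n$ for bounded degrees and bounded weight ratio.
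\end{remark}

\begin{remark}
Part \textnormal{(d)} concerns the full feasible set of~\eqref{CP}, in which must-links may be removed. Merely freezing the must-link entries in BCD would not give this conclusion. The bound on the number of clusters was proved in~\cite[Theorem 2.3]{LLNZ} for global minimizers.
\end{remark}

\section{Comparisons with block coordinate descent}\label{sec:comp}

In this section, we show that BCD has neither the must-link guarantee nor the iteration bound of Theorem~\ref{thm:alg}.

\subsection{Must-link constraints}\label{sec:ex}
Let $d\ge3$. Consider the graph on $d+1$ vertices that consists of a must-link $e$ of weight $a$, a disjoint ordinary edge $e'$ of weight $\kappa_0$, and $d-3$ isolated vertices. Here $N=d$, $\kappa=\kappa_0$, and $R=1/a$. The spectrum of $L_Z$ consists of $d-1$ zeros, $2az_e$, and $2\kappa_0z_{e'}$.

Suppose that $\beta p<1$ and $\kappa_0/p<a<\kappa_0$. Then $p>p^*$. At $Z=\sign(A)$, the optimal $H$ spans $b_{e'}^\perp$, so $\delta_e=2$ and $\delta_{e'}=0$. BCD therefore removes $e$. The optimal subspace does not change, and BCD stops with the must-link pair separated. In particular, the condition $p>p^*$ does not suffice for arbitrary blockwise minimizers.

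\subsection{Number of iterations}
Lemma~\ref{lem:flip} has no analogue for simultaneous flips, whose effects on $H$ can almost cancel. The next theorem, proved in Appendix~\ref{app:exp}, exploits this cancellation.

\begin{theorem}\label{thm:exp}
Let $d$ be a positive multiple of $3$, let $n\ge4(d-1)$, and let $\beta=1/2$. There is a connected graph on $n$ vertices, with edge weights in $[1/2,2]$ and $2(d-2)$ designated edges, that has the following property. For every $p\ge1$ and every $\J$ containing no designated edge, BCD with $\epsilon=0$, started from $\sign(A)$ and an optimal $H$, changes $Z$ in $2^{d/3+1}-3$ consecutive iterations. No tie occurs in~\eqref{eq:bcd}, and $\lambda_{d+1}(L_Z)-\lambda_d(L_Z)>1$ at every iterate.
\end{theorem}

\begin{remark}
Take $p>4$, so that the condition $\beta p>2$ of~\cite{LLNZ} holds. On these graphs, $\Lambda\le2n$ and $a_{\min}\ge1/2$. From the same starting point, Algorithm~\ref{alg} therefore stops within $16dn^2$ steps.
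\end{remark}

\section{Conclusions and discussions}\label{sec:conc}

We have replaced the condition $p>2/\beta$ of~\cite{LLNZ} by the sharp condition $p>\min\{1/\beta,\kappa R\}$, both for global minimizers and for the output of a safeguarded algorithm. That algorithm reaches an exact local minimizer in polynomially many iterations on graphs with polynomially bounded weight ratio. On the same class of graphs, BCD can take exponentially many.

The threshold is sharp in the worst case, and a particular instance may admit a smaller $p$. If there are fewer than $d$ classes, our condition reduces to $\beta p>1$. Our iteration bounds count exact eigendecompositions and depend on the ratio of the edge weights. We do not know whether this dependence can be removed.

\appendix

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
(a) Use the graph of Subsection~\ref{sec:ex} with $a=1/R_0$. Removing no edge, only $e'$, only $e$, or both edges gives the following values of $\Phi$, respectively:
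\[
2\min\{a,\kappa_0\},\qquad 2\beta\kappa_0,\qquad 2\beta pa,\qquad 2\beta(pa+\kappa_0).
\]
The hypotheses give $\beta\le\beta p\le1$ and $pa\le\kappa_0$. Hence the third value is the minimum, and the corresponding minimizer separates the endpoints of $e$.

(b) Make every edge of the given graph a must-link, and choose $e=\{i,j\}$ with $R_e=R$. Attach $q$ new leaves to $i$ and $q$ new leaves to $j$, by ordinary edges of weight $\kappa_0$. Then $n=2q+O(1)$ and $\kappa=w_1=\kappa_0$. Put $\lambda=\lambda_2(\LL(A))$ and $\beta=\lambda/(2\kappa_0)$. We have $\Phi(\sign(A))=\lambda$, and removing any ordinary edge incurs the penalty $2\beta\kappa_0=\lambda$. Hence $V_2=\lambda$.

On the given graph, let $x$ be $L_\J^\dagger b_e/R$, shifted so that $x_i=1/2$ and $x_j=-1/2$. Give each leaf the value of its neighbor. Then $x\zz\LL(A)x=1/R$, and $\|x-c\one\|^2\ge q/2$ for every $c$. If $Z$ removes only $e$, the Rayleigh principle yields
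\begin{equation}\label{eq:upper}
\lambda\le\frac{2}{qR},\qquad\lambda_2(L_Z)\le\frac{2(1-a_eR)}{qR}.
\end{equation}

Conversely, let $y\perp\one$ be a unit eigenvector for $\lambda$, and put $c=(y_i+y_j)/2$. Let $y'$ equal $y_i-c$ on the leaves of $i$, $y_j-c$ on the leaves of $j$, and $0$ elsewhere. By~\eqref{eq:res},
\[
\|y'\|^2=q(y_i-y_j)^2/2\le qR\lambda/2.
\]
The leaves contribute at most $\lambda/\kappa_0$ to $\|y-c\one-y'\|^2$. The other vertices contribute $O(\lambda)$, since they form a fixed connected graph. Thus
\[
1\le\|y-c\one\|\le\big(\sqrt{qR/2}+O(1)\big)\sqrt\lambda .
\]
Together with~\eqref{eq:upper}, this shows that $\lambda=(2+o(1))/(qR)$ as $q\to\infty$. In particular, $\beta=\Theta(1/n)$. Finally,
\[
\Phi(Z)=\lambda_2(L_Z)+2\beta pa_e\le\lambda\big(1-a_e(R-p/\kappa_0)+o(1)\big)<V_2
\]
for large $q$. Hence no global minimizer lies in $\ZZ_\J$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}

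We first construct a discrete system with a long trajectory, and then realize it by a graph with bounded weights.

A \emph{switching system} of size $m$ is a triple $(B,r,\theta)$. Here $B\in\R^{m\times m}$ is symmetric with zero diagonal and $\|B\|<1/2$, $r\in\R^m$, and $\theta\in\R^m$ is positive. For $z\in\{0,1\}^m$, put
\[
x(z)=(4I+2\Diag(z)+B)^{-1}r.
\]
The \emph{successor} of $z$ has $g$th coordinate $0$ if $|x_g(z)|>(1+z_g)\theta_g$, and $1$ if $|x_g(z)|<(1+z_g)\theta_g$. It is undefined if equality holds for some $g$. The system has a \emph{run of length $\ell$} if the successive successors of $\one$ first reach $0$ after $\ell$ steps, and $0$ is its own successor.

The following induction doubles the length with three new coordinates, as is done for threshold networks in~\cite{GM}. The first coordinate detects the end of the run, the second resets it, and the third releases it.

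\begin{lemma}\label{lem:run}
For every $j\ge0$, some switching system of size $3j+1$ has a run of length $2^{j+2}-3$.
\end{lemma}

\begin{proof}
For $j=0$, take $B=0$, $r=1$, and $\theta=1/24$. Given a system $(B,r,\theta)$ with a run of length $\ell$, we add three coordinates and obtain a run of length $2\ell+3$.

Let
\[
c(z):=r\zz x(z)=\max_x\big\{2r\zz x-x\zz(4I+2\Diag(z)+B)x\big\}.
\]
The maximizer $x(z)$ is unique. Hence $c(z)\le c(0)$, with equality only if $x(z)=x(0)$ and $\Diag(z)x(0)=0$. All entries of $x(0)$ are nonzero, because $0$ is its own successor. We can therefore fix $\bar c$ with $\max_{z\ne0}c(z)<\bar c<c(0)$.

Put $D=-(\one\one\zz-I_3)/6$, and consider the states
\[
\zeta^0=(1,1,1),\quad\zeta^1=(0,1,1),\quad\zeta^2=(0,0,1),\quad\zeta^3=(0,0,0).
\]
Let $G_i=(4I+2\Diag(\zeta^i)+D)^{-1}$ and $v^i=G_i\one$. By the Neumann series, every $G_i$ is entrywise positive. For $i=1,2,3$, direct substitution gives
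\begin{equation}\label{eq:v}
v^i-v^{i-1}=2v^i_i\,G_{i-1}\one_i,\qquad G_0^{-1}(v^i-v^0)=2\sum_{g\le i}v^i_g\one_g.
\end{equation}
The first identity shows that $0<v^0<v^1<v^2<v^3$ entrywise. The second shows that these four points are affinely independent. Thus there is an affine function $\varphi(v)=\varphi_0+\alpha\zz v$ with
\[
\varphi(v^0)=1,\quad\varphi(v^1)=2,\quad\varphi(v^2)=0,\quad\varphi(v^3)=1.
\]
By~\eqref{eq:v}, $1=\alpha\zz(v^1-v^0)=2v^1_1(G_0\alpha)_1$. Hence $\mu:=(G_0\alpha)_1>0$.

For small $s>0$, define the new system by
\[
B'=\begin{pmatrix}B&-s\,r\alpha\zz\\-s\,\alpha r\zz&D\end{pmatrix},\qquad
r'=\begin{pmatrix}\varphi_0r\\ \one/s\end{pmatrix},\qquad
\theta'=\begin{pmatrix}\theta\\ \tau/(2s)\end{pmatrix},
\]
where
\[
\tau=\Big(v^0_1+s^2\mu\bar c,\ \ \frac{v^0_2+v^1_2}{2},\ \ \frac{v^1_3+v^2_3}{2}\Big).
\]
Since $\|D\|=1/3$, this is a switching system for small $s$. Write its solution vector at the state $(z,\zeta^i)$ as $(x',v/s)$. The two block equations read
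\[
x'=\varphi(v)\,x(z),\qquad v=v^i+s^2\varphi(v)\,c(z)\,G_i\alpha.
\]
Therefore $v=v^i+O(s^2)$ and $x'=\varphi(v^i)x(z)+O(s^2)$. For $i=0$, we also have
\begin{equation}\label{eq:detect}
v_1-\tau_1=s^2\mu\,(c(z)-\bar c)+O(s^4).
\end{equation}

A new coordinate $g$ has next value $0$ whenever $v_g>\tau_g$. If its current value is $1$ and $0<v_g<\tau_g$, it remains $1$. There are finitely many states, so for small $s$ the following statements hold simultaneously.
\begin{itemize}
\item At $\zeta^0$, the old coordinates follow their run, as $\varphi(v^0)=1$. By~\eqref{eq:detect}, the new coordinates stay at $\zeta^0$ while $z\ne0$, and move to $\zeta^1$ when $z=0$.
\item At $(0,\zeta^1)$, the old coordinates stay at $0$, as $\varphi(v^1)=2$. The new ones move to $\zeta^2$.
\item At $(0,\zeta^2)$, the old coordinates move to $\one$, as $\varphi(v^2)=0$. The new ones move to $\zeta^3$.
\item At $\zeta^3$, the old coordinates follow their run, as $\varphi(v^3)=1$. The new ones stay at $\zeta^3$.
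\end{itemize}
The resulting trajectory is
\[
(\one,\zeta^0)\xrightarrow{\ \ell\text{ steps}\ }(0,\zeta^0)\to(0,\zeta^1)\to(0,\zeta^2)\to(\one,\zeta^3)\xrightarrow{\ \ell\text{ steps}\ }(0,\zeta^3),
\]
which is a run of length $2\ell+3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $m=d-2$. By Lemma~\ref{lem:run}, there is a system $(B,r,\theta)$ of size $m$ with a run of length $2^{d/3+1}-3$.

\emph{The graph.} For $g=0,\dots,m$, form a group of four vertices $(g,\sigma,\rho)$, with $\sigma,\rho\in\{\pm1\}$. Each of the remaining $n-4(m+1)$ vertices forms a group by itself. Join all pairs of vertices from different groups by edges of weight $1$. Inside the groups, add the following edges:
\begin{itemize}
\item for $g\ge1$, the two \emph{designated} edges $\{(g,1,\rho),(g,-1,\rho)\}$, of weight $1$;
\item for $g\ge1$, the two edges $\{(g,1,\rho),(g,-1,-\rho)\}$, of weight $2$;
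\item for $g=0$, the two edges $\{(0,\sigma,1),(0,\sigma,-1)\}$, of weight $2$.
\end{itemize}
Let $s_g$, $t_g$, and $q_g$ be the orthonormal vectors supported on group $g$ with entries $\sigma/2$, $\sigma\rho/2$, and $\rho/2$, respectively. For small $\nu>0$, add to the Laplacian the matrix
\[
\sum_{g,h=1}^mB_{gh}s_gs_h\zz+\nu\sum_{g=1}^m\Big(r_g(s_gs_0\zz+s_0s_g\zz)+4\theta_g(t_gt_0\zz+t_0t_g\zz)\Big).
\]
This matrix is symmetric, has zero row sums, and vanishes inside each group. Its entries have absolute value at most $1/8+O(\nu)$. Adding it therefore changes only the weights between groups, and these stay in $[1/2,2]$. This defines $A$.

\emph{The spectrum.} For $z\in\{0,1\}^m$, let $Z(z)$ have the value $z_g$ on both designated edges of group $g$, and the value $1$ on all other edges. The unit-weight edges between groups form a complete multipartite graph. Its Laplacian acts as $n-4$ on $s_g,t_g,q_g$, and as $n$ on the vectors orthogonal to $\one$ that are constant on each group. It follows that $L_{Z(z)}-(n-4)I$ leaves the spans of $(s_0,\dots,s_m)$ and $(t_0,\dots,t_m)$ invariant. In these bases, it acts as
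\[
\begin{pmatrix}0&\nu r\zz\\ \nu r&4I+2\Diag(z)+B\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}4&4\nu\theta\zz\\4\nu\theta&2\Diag(z)\end{pmatrix}.
\]
It acts as $4-n$ on $\one$, and as $4$ on the remaining orthogonal complement.

At $\nu=0$, the $d$ vectors $\one,s_0,t_1,\dots,t_m$ have eigenvalues at most $2$, and all other eigenvalues exceed $7/2$. For small $\nu$, the gap $\lambda_{d+1}-\lambda_d$ therefore exceeds $1$, and every $H$ optimal for $Z(z)$ satisfies
\[
HH\zz=\frac{\one\one\zz}{n}+\xi\xi\zz+\sum_{g=0}^mt_gt_g\zz-\psi\psi\zz .
\]
Here $\xi$ is a unit eigenvector for the smallest eigenvalue of the first block, and $\psi$ is one for the largest eigenvalue of the second block. Both eigenvalues are simple at $\nu=0$. First-order perturbation, together with $4/(4-2z_g)=1+z_g$, gives
\[
\xi=s_0-\nu\sum_{g=1}^mx_g(z)s_g+O(\nu^2),\qquad
\psi=t_0+\nu\sum_{g=1}^m(1+z_g)\theta_gt_g+O(\nu^2).
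\]

\emph{The iteration.} The two designated edges of group $g$ have $b_e=s_g\pm t_g$. Both therefore satisfy
\[
\delta_e(H)=1+(\xi\zz s_g)^2-(\psi\zz t_g)^2
=1+\nu^2\big(x_g(z)^2-(1+z_g)^2\theta_g^2\big)+O(\nu^3).
\]
These edges are ordinary, so their threshold in~\eqref{eq:bcd} is $2\beta=1$. At $\nu=0$, every other edge inside a group has $\delta_e=0$, and every edge between groups has $\delta_e\le1/2$. Their thresholds are at least $1$, so they are retained for small $\nu$, whatever $p$ and $\J$ are.

Choose $\nu$ small enough for all of the finitely many states in the run. Then a BCD iteration maps $Z(z)$ to $Z(z^+)$ without ties, where $z^+$ is the successor of $z$. Since $\sign(A)=Z(\one)$, BCD follows the entire run. The states of a run are distinct, which completes the proof.
\end{proof}

\end{document}
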